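# Efficient estimation in conditional single-index regression under arbitrary truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a conditional single-index model the law of the response depends on the covariates through an unknown linear index and an unknown link. We suppose that an observation is recorded only when it falls in a set $S$. If $S$ is known, it may be any Borel set, and we construct an estimator of the index that attains the semiparametric information bound. We assume identifiability, nonsingular information, one continuous covariate, and a Lipschitz condition on the log-link with a square integrable envelope.

If $S$ is unknown, and the data have a Lebesgue density locally bounded below on $S$, there are three regimes. The bound is still attained for compact sets with null boundary and a thick exterior, such as convex sets. For links with a strictly monotone score, root-$n$ estimation is possible as soon as $S$ contains a ball. If the boundary is also null, the bound can be approached arbitrarily closely, but no estimator attains it for all such sets. Over all compact sets of positive measure there is no rate of convergence.

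## 1 Introduction

A conditional single-index model states that, given $X=x$, the response $Y\in\mathbb R^r$ has density

$$f\big(\cdot\,,T_{\theta_0}(x)\big),\qquad T_\theta(x)=w+\theta^Tz, \tag{1.1}$$

where the link $f$ and the vector $\theta_0\in\mathbb R^d$ are unknown. Here $X=(W,V)\in\mathbb R\times\mathbb R^q$, and $Z$ consists of the first $d$ coordinates of $V$. The other coordinates of $V$, if any, stay outside the index. They may for instance be observed truncation limits.

Delecroix, Härdle and Hristache (2003), following Ichimura (1993) and Klein and Spady (1993), estimate $\theta_0$ by kernel pseudo maximum likelihood. They retain only the observations that lie in a fixed subset $S$ of the support of $(X,Y)$, and they seek efficiency in the model formed by those observations. The retained data have density

$$\gamma(x,y)=f\big(y,T_{\theta_0}(x)\big)\,g(x)\,1_S(x,y) \tag{1.2}$$

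with $g$ unknown. The same density describes any sample truncated to $S$. In (1.2) we do not require $f$ to be normalized, since a function of the index can be moved into $g$.

Their argument treats (1.2) as another single-index model. This is correct when $S$ is a product set, but not in general. For example, let the untruncated density be continuous and positive, fix $\theta_1\ne\theta_0$, and let $S$ consist of the pairs with $x$ in a cube and $|y-T_{\theta_1}(x)|\le\varepsilon$. Their population criterion is proportional to minus the conditional entropy of $Y$ given $T_\theta(X)$. That quantity is at least $\log(1/2\varepsilon)$ at $\theta_1$, while it stays bounded above at $\theta_0$ as $\varepsilon\to0$.

The object of this paper is to solve the efficiency problem for every $S$, and to determine what remains possible when $S$ is unknown. Under the assumptions of Section 2, one estimator is efficient for every known Borel set (Theorems 3.1 and 4.1). The set need not contain a rectangle, and no smoothness is asked of $g$, or of $f$ in $y$. Section 5 establishes the three regimes for unknown sets. The asymptotics are pointwise in the law of the data, and we claim no uniformity.

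Without truncation, the bound goes back to Newey and Stoker (1993). Ma and Zhu (2013) attain it, also with several indices, for smooth densities bounded away from zero. Work on truncation has mostly concerned linear regression. For an unknown error law, Bhattacharya, Chernoff and Yang (1983) and Lai and Ying (1992) treat one-sided truncation, the latter efficiently, and Ying, Yu, Zhao and Zheng (2020) obtain root-$n$ estimators under double truncation. For Gaussian errors, Daskalakis et al. (2019) allow general known sets. Lee, Mehrotra and Zampetakis (2024) and Kouridakis et al. (2026) allow unknown sets of bounded complexity. Kong, Zhang and Dai (2018) study single-index mean regression under random left truncation. We know of no earlier efficient estimator for (1.2) with a general set.

Our method conditions on the rearrangements of the responses that the truncation permits. This device is due to Efron and Petrosian (1999); see also Kalbfleisch (1978) and Diaconis, Graham and Holmes (2001). We show that it removes both $f$ and $g$ with no asymptotic loss of information. The main tool is Lemma 2.2. Harchaoui, Liu and Pal (2024) obtain an expansion of the same kind for a square integrable density with a spectral gap. Such conditions can fail for general $S$, and we prove the lemma from absolute continuity alone. The sample splitting follows Bickel (1982), Schick (1986) and Klaassen (1987).

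We now define the estimator from observations $O_i=(X_i,Y_i)\in\mathbb R^p$, $i\le n$. Cut the real line into cells $[jh,(j+1)h)$ with $h=n^{-3/4}$. Given $\theta$ and $k\ge1$, take the observations whose indices $T_\theta(X_i)$ share a cell and divide them, in the order of their labels, into blocks of size $k$. The last block of a cell may be shorter. A permutation $\pi$ of a block $B$ is *admissible* if $(X_i,Y_{\pi(i)})\in S$ for all $i\in B$. For a function $b$ put $b_B(\pi)=\sum_{i\in B}b(X_i,Y_{\pi(i)})$, and let $\bar b_B$ be its average over the admissible permutations. Define

$$U_k(\theta;b)=\frac1n\sum_B\{b_B(\mathrm{id})-\bar b_B\}. \tag{1.3}$$

Let $m$ be the largest power of two not exceeding $\log n$. Let $A_1,A_2,\dots$ enumerate the half-open boxes with rational corners. Let $\mathcal P_n$ be nested partitions of $\mathbb R^p$ that generate the Borel sets and have $L_n\le\log n$ elements. Split the sample into three nearly equal parts. In each of the following steps, $n$ and the empirical measure $P_n$ refer to the part in use.

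1. On the first part, let $\tilde\theta$ minimize over $\Theta\cap n^{-1/2}\mathbb Z^d$, where $\Theta$ is the parameter set, the criterion
$$D_n(\theta)=\max_{j,k\le m}2^{-j-k}\,|U_k(\theta;1_{A_j})| .$$
2. On the second part, put $\varepsilon=n^{-1/4}$ and let $e_l$ be the $l$th unit vector. Define a function $\hat\psi=(\hat\psi_1,\dots,\hat\psi_d)^T$ by
$$\hat\psi_l=-\frac{U_m(\tilde\theta+\varepsilon e_l;1_A)}{\varepsilon\,\{P_n(A)+L_n^{-2}\}}\quad\text{on }A\in\mathcal P_n .$$
3. On the third part, compute $\tilde\theta+(P_n\hat\psi\hat\psi^T)^{-1}U_m(\tilde\theta;\hat\psi)$, or $\tilde\theta$ if the matrix is singular.

The estimator $\hat\theta_n$ is the average of the results for the three cyclic orders of the parts. The averages $\bar b_B$ are computed from permanents of order at most $\log n$, so for fixed dimension the cost is polynomial in $n$. The tuning is chosen for the proofs and is not optimized.

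## 2 Consistency of the preliminary estimator

Write $P$ for the law of $O=(X,Y)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $T=T_{\theta_0}(X)$. Let $\mathcal A$ be the closure in $L^2(P)$ of the bounded functions $a(Y,T)+b(X)$, and let $\Pi$ be the projection on $\mathcal A^\perp$. Put

$$s=Z\,\partial_t\log f(Y,T),\qquad \psi=\Pi s,\qquad I=P\psi\psi^T. \tag{2.1}$$

Our assumptions are the following.

**(A1)** The $O_i$ are i.i.d. with density (1.2) with respect to $\lambda=dw\,\rho(dv)\,\nu(dy)$, where $\rho$ and $\nu$ are $\sigma$-finite. The set $S$ is Borel, $E|Z|^2<\infty$, and $\theta_0$ is interior to a compact convex set $\Theta$.

**(A2)** The link is positive. There are finite nonnegative functions $M_1(x)$, $M_2(y)$, square integrable under $P$, such that
$$(1+|z|)\,|\log f(y,t)-\log f(y,t')|\le\{M_1(x)+M_2(y)\}\,|t-t'|$$
whenever $g(x)>0$ and $t,t'$ are within distance 1 of $\{T_\theta(x):\theta\in\Theta\}$.

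**(A3)** There is no representation of $\gamma$ in the form (1.2), with measurable $f>0$ and $g\ge0$, at any $\theta\in\Theta$ other than $\theta_0$.

**(A4)** The matrix $I$ is positive definite.

For example, (A2) holds if $|\partial_t\log f(y,t)|\le C(1+|y|+|t|)^\kappa$ and $O$ has a moment of order $2\kappa+2$. Put $\delta=\theta-\theta_0$ and
$$\Delta_\theta(x,y)=\log f(y,T_\theta(x))-\log f(y,T_{\theta_0}(x)).$$
Lipschitz functions are differentiable almost everywhere and $W$ has a conditional density, so $s$ exists almost surely. By (A2) and dominated convergence,

$$|\Delta_\theta|\le|\delta|(M_1+M_2),\qquad \|\Delta_\theta-\delta^Ts\|=o(|\delta|). \tag{2.2}$$

We may discard the $x$ with $g(x)=0$, so that $\gamma>0$ on $S$. In the proofs of the lemmas of Sections 2 and 3 we replace $\rho$ and $\nu$ by equivalent probability measures. All lemmas are proved in the appendix.

The following condition on the link makes (A3) and (A4) automatic.

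**(M)** The response is real, $\nu$ has no atoms, and $\rho$ gives no mass to the sets $\{u^Tz=c\}$, $u\neq0$. The derivative $\partial_t\log f(y,t)$ is continuous in $t$ and strictly increasing in $y$.

**Lemma 2.1** *Under (A1), (A2) and (M), assumptions (A3) and (A4) hold whatever the set $S$.*

For Section 5 we allow the estimator to use, in place of $S$, deterministic *working sets* $S_n\subset S$ with $P(S\setminus S_n)\to0$. An admissible permutation then fixes every $i$ with $O_i\notin S_n$ and satisfies $(X_i,Y_{\pi(i)})\in S_n$ for the other $i$. Everything in Sections 2 and 3 is proved in this generality. For known $S$, take $S_n=S$.

The next lemma does not refer to the model. Let $Q$ be a law of $(V,Y)$ that is absolutely continuous with respect to the product $\mu$ of its margins, and let $\mathcal E=\{dQ/d\mu>0\}$. Call a measurable function $\varphi$ *balanced* if, for each $k$ and each permutation $\pi$,
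$$\sum_{i\le k}\varphi(v_i,y_i)=\sum_{i\le k}\varphi(v_i,y_{\pi(i)})$$
for $\mu^k$-almost all configurations in which all these pairs belong to $\mathcal E$.

**Lemma 2.2** *(i) A balanced function equals $a(y)+b(v)$ almost surely under $Q$, with $a$ and $b$ measurable.*

*(ii) Let $(V_i,Y_i)$ be i.i.d. with law $Q$. Let $\mathcal G_k$ be generated by $V_1,\dots,V_k$ and the unordered collection $Y_1,\dots,Y_k$. If $c\in L^2(Q)$ and $E(c\mid V)=E(c\mid Y)=0$, then*
$$k^{-1/2}E\Big[\sum_{i\le k}c(V_i,Y_i)\,\Big|\,\mathcal G_k\Big]\to0\quad\text{in }L^2 .$$

Let $\mathcal F_k=\mathcal F_k(\theta)$ be generated by all the $X_i$, the observations outside $S_n$ with their labels, and the unordered collection of the remaining responses in each block. Put

$$G_nc=\sqrt n\,(P_n-P)c,\qquad N_k(c)=G_nc-E[G_nc\mid\mathcal F_k].$$

The map $N_k$ is linear, and $EN_k(c)^2\le\|c\|^2$.

**Lemma 2.3** *Assume (A1)–(A2). For $\theta\in\Theta$, $k\ge1$ and bounded $b$, the statistic $U=U_k(\theta;b)$ satisfies the following, with constants free of $n,k,\theta$ and $b$.*

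*(i) $|EU|\le Ck\|b\|_\infty(|\delta|+h)$, and*
$$EU=-E\{N_k(b)N_k(\Delta_\theta)\}+O\big(k^2\|b\|_\infty(|\delta|^2+h)\big).$$

*(ii) $(E|U-EU|^j)^{1/j}\le C_jk\|b\|_\infty n^{-1/2}$ for every $j\ge1$.*

*(iii) If $|\delta|\le Kn^{-1/2}$, then $E|\sqrt n(U-EU)-N_k(b)|\le C_Kk^2\|b\|_\infty n^{-1/4}$.*

An *ideal block* of size $k$ at $\theta$ is obtained by drawing $t$ from the law of $T_\theta(X)$, and then drawing $k$ independent observations from $P(\cdot\mid T_\theta=t)$. Admissibility in an ideal block refers to $S$, and $E^*$ denotes expectation. At $\theta_0$ define
$$\Gamma_k(b,c)=k^{-1}E^*\mathrm{Cov}_\pi\{b_B(\pi),c_B(\pi)\},$$
where $\pi$ is uniform on the admissible permutations.

**Lemma 2.4** *Assume (A1)–(A2), fix $k$, and let $\theta_n\to\theta$ in $\Theta$.*

*(i) For bounded Borel $b$, $EU_k(\theta_n;b)\to k^{-1}E^*\{b_B(\mathrm{id})-\bar b_B\}$.*

*(ii) If $\theta=\theta_0$ and $b,c\in L^2(P)$, then $E\{N_k(b)N_k(c)\}\to\Gamma_k(b,c)$. Moreover $|\Gamma_k(b,c)|\le\|b\|\|c\|$, and $\Gamma_k(c,c)\to\|\Pi c\|^2$ as $k\to\infty$.*

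Let $\bar D_n$ be defined like $D_n$, with $EU_k$ in place of $U_k$.

**Lemma 2.5** *Under (A1)–(A4) there is $c_0>0$ such that, for large $n$, $\bar D_n(\theta)\ge c_0|\theta-\theta_0|$ for all $\theta\in\Theta$ with $|\theta-\theta_0|\ge n^{-1/2}$.*

**Theorem 2.1** *Under (A1)–(A4), $\tilde\theta-\theta_0=O_P(n^{-1/2})$.*

*Proof of Theorem 2.1.* By Lemma 2.3(ii), $D_n(\theta)-\bar D_n(\theta)$ has $L^{d+1}$ norm at most $Cn^{-1/2}$ for each $\theta$. Let $\theta^*$ be a lattice point nearest to $\theta_0$. By Lemma 2.3(i), $ED_n(\theta^*)\le Cn^{-1/2}$.

Suppose that $\sqrt n|\tilde\theta-\theta_0|>K\ge1$. By Lemma 2.5, either $D_n(\theta^*)\ge c_0K/(2\sqrt n)$, or $|D_n(\theta)-\bar D_n(\theta)|\ge c_0|\theta-\theta_0|/2$ at some lattice point with $\sqrt n|\theta-\theta_0|>K$. Markov's inequality bounds the total probability by
$$\frac CK+C\sum_{\theta:\ \sqrt n|\theta-\theta_0|>K}(\sqrt n\,|\theta-\theta_0|)^{-d-1}\le\frac{C'}K .\qquad\blacksquare$$

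## 3 Asymptotic distribution of the estimator

As the blocks grow, centring over the admissible permutations performs the projection $\Pi$.

**Lemma 3.1** *Assume (A1)–(A2) and let $\theta_n\to\theta_0$. For every $c\in L^2(P)$, with blocks formed at $\theta_n$,*
$$N_m(c)-G_n\Pi c\to0\quad\text{in }L^2 .$$

The efficient score can therefore be recovered by differentiating $U_m$ numerically, without solving the equations that define $\Pi$.

**Lemma 3.2** *Assume (A1)–(A2), and compute $\hat\psi$ with a deterministic sequence $\theta_n=\theta_0+O(n^{-1/2})$ in place of $\tilde\theta$. Then $\|\hat\psi-\psi\|\to0$ in probability, and $\|\hat\psi\|_\infty=O_P(L_n^2)$.*

**Theorem 3.1** *Under (A1)–(A4),*
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}\psi(O_i)+o_P(1)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,I^{-1}). \tag{3.1}$$

*Proof of Theorem 3.1.* Consider the third step, with $n$ the size of the third part. Take deterministic sequences $\theta_n=\theta_0+\delta_n$ and $b_n$ with
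$$\delta_n=O(n^{-1/2}),\qquad\|b_n-\psi\|\to0,\qquad\|b_n\|_\infty\le(\log n)^3 .$$
By Lemma 2.3(i) and (iii),
$$\sqrt n\,U_m(\theta_n;b_n)=N_m(b_n)-E\{N_m(b_n)N_m(\sqrt n\,\Delta_{\theta_n})\}+o_P(1).$$
Since $N_m$ is a contraction, (2.2) and Lemma 3.1 give, in $L^2$,
$$N_m(b_n)-G_n\psi\to0,\qquad N_m(\sqrt n\,\Delta_{\theta_n})-\sqrt n\,\delta_n^TG_n\psi\to0 .$$
Hence $\sqrt n\,U_m(\theta_n;b_n)=G_n\psi-I\sqrt n\,\delta_n+o_P(1)$. Also $P_nb_nb_n^T\to I$ in probability, and $P\psi=0$. Therefore
$$\theta_n+(P_nb_nb_n^T)^{-1}U_m(\theta_n;b_n)=\theta_0+I^{-1}P_n\psi+o_P(n^{-1/2}).$$

This holds for all such sequences. Conditioning on the first two parts, and using Theorem 2.1 and Lemma 3.2, we may substitute $(\tilde\theta,\hat\psi)$ for $(\theta_n,b_n)$. Averaging the three results gives (3.1). $\blacksquare$

## 4 Efficiency of the estimator

Let $u\in\mathbb R^d$, let $a(y,t)$ be bounded and Lipschitz, and let $b(x)$ be bounded. For small $\tau$ consider the density proportional to $\gamma e^{\Lambda_\tau}$, where

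$$\Lambda_\tau=\Delta_{\theta_0+\tau u}+\tau a\big(y,T_{\theta_0+\tau u}(x)\big)+\tau b(x)-\sum_{j=1}^2|\tau u|M_j\,1\{|\tau u|M_j>1\}. \tag{4.1}$$

It has the form (1.2) with parameter $\theta_0+\tau u$ and the same set $S$, and it satisfies (A2). Regularity of an estimator is understood with respect to these submodels.

**Theorem 4.1** *Under (A1)–(A4), $\psi$ is the efficient score in the model (1.2). The limit law of every regular estimator is a convolution of $\mathcal N(0,I^{-1})$ with another law. The estimator $\hat\theta_n$ is regular and attains this bound.*

*Proof of Theorem 4.1.* By (2.2), $\Lambda_\tau$ is bounded above uniformly for small $\tau$. The ratio $\Lambda_\tau/\tau$ is dominated by $C(1+M_1+M_2)$ and converges almost surely to $\xi=u^Ts+a(Y,T)+b(X)$. By dominated convergence, $(e^{\Lambda_\tau/2}-1)/\tau\to\xi/2$ in $L^2(P)$. The submodel is thus differentiable in quadratic mean, with score $\xi-P\xi$.

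These scores form a linear space whose closure contains the coordinates of $\psi$, and $P\{I^{-1}\psi(\xi-P\xi)\}=u$. So $I^{-1}\psi$ is the efficient influence function.

The convolution theorem gives the lower bound. An estimator is regular with limit $\mathcal N(0,I^{-1})$ if and only if it has the expansion (3.1). For these two facts see van der Vaart (1998, Theorem 25.20 and Lemma 25.23). $\blacksquare$

We call an estimator with the expansion (3.1) *efficient*. If $S$ is a product set and $\ell=\partial_t\log f(Y,T)$, then $Y$ and $X$ are independent given $T$, and
$$\psi=\{Z-E(Z\mid T)\}\{\ell-E(\ell\mid T)\}.$$
This is the score of Delecroix, Härdle and Hristache (2003). It includes the case of no trimming at all.

## 5 Unknown truncation set

In this section $\lambda$ is Lebesgue measure on $\mathbb R^p$ and the estimators may not depend on $S$. The model is larger, so $I^{-1}$ remains a lower bound. We use two further conditions.

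**(B)** The density $\gamma$ is bounded away from zero on bounded subsets of $S$.

**(E)** The set $S$ is compact and $\lambda(\partial S)=0$. For some unknown $c_1,\alpha>0$, every ball of radius $\varrho\le1$ centred outside $S$ contains a ball of radius $c_1\varrho^\alpha$ that is disjoint from $S$.

Compact convex sets, compact Lipschitz domains and finite unions of closed dyadic cubes satisfy (E).

**Theorem 5.1** *There is an estimator, not depending on $S$, that is efficient whenever (A1)–(A4), (B) and (E) hold.*

*Proof of Theorem 5.1.* We use an inner version of the usual support estimator (Devroye and Wise, 1980). Set aside $n_0=\lfloor\sqrt n\rfloor$ observations and form a grid of cubes with side $\sigma=n_0^{-1/(2p)}$. Let $\hat S$ be the set of points at distance more than $1/\log n$ from every cube that contains none of these observations.

For large $n$, (E) implies that each point outside $S$ is within $1/\log n$ of a grid cube disjoint from $S$. Hence $\hat S\subset S$.

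There are $O(\sqrt{n_0})$ grid cubes inside $S$. By (B), each is empty with probability at most $\exp(-c\sqrt{n_0})$. With probability tending to one, $\hat S$ therefore contains all points at distance more than $1/\log n+\sqrt p\,\sigma$ from the complement of $S$. These sets exhaust the interior of $S$, which has probability one.

Apply Theorem 3.1 to the remaining observations, conditionally on $\hat S$, with $\hat S$ as the working set. Omitting $n_0=o(n)$ terms does not affect (3.1). $\blacksquare$

Root-$n$ estimation needs much less than (E).

**Theorem 5.2** *There are estimators $\hat\theta_n^{(J)}$, $J=1,2,\dots$, not depending on $S$, with the following property. If (A1), (A2), (M) and (B) hold and $S$ contains a ball, then for each $J$*
$$\sqrt n(\hat\theta^{(J)}_n-\theta_0)\xrightarrow{\ \mathcal L\ }\mathcal N(0,I_J^{-1}),\qquad 0<I_1\le I_2\le\dots\le I .$$
*If also $\lambda(\partial S)=0$, then $I_J\to I$.*

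*Proof of Theorem 5.2.* We select the first unrefuted hypotheses in a list, in the manner of Cover (1973). Enumerate the pairs $(R,c)$, where $R$ is an open box with rational corners and $c>0$ is rational. Call a pair *true* if $\gamma\ge c$ almost everywhere on $R$. By (B), infinitely many pairs are true, and their boxes cover the interior of $S$.

Accept a pair if $P_n(A)\ge c\lambda(A)-n^{-1/4}$ for all boxes $A\subset R$. The supremum of $|P_n-P|$ over boxes is $O_P(n^{-1/2})$. For a false pair, the Lebesgue differentiation theorem gives a box $A\subset R$ with $P(A)<c\lambda(A)$. So each fixed pair is classified correctly with probability tending to one.

Let $\hat S^J$ be the union of the boxes of the first $J$ accepted pairs among the first $n$ pairs. Let $S^J$ be the union for the first $J$ true pairs. Only finitely many decisions matter, so $\hat S^J=S^J$ with probability tending to one.

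Define $\hat\theta_n^{(J)}$ by applying the estimator of Section 1, with the set $\hat S^J$, to the observations in that set. The observations in $S^J$ are a sample of binomial size from (1.2) with the set $S^J$. Lemma 2.1 and Theorem 3.1 give the limit law, with
$$u^TI_Ju=\inf_{a\in\mathcal A}P\{1_{S^J}(u^Ts-a)^2\}.$$
This formula also gives the ordering.

Now let $\lambda(\partial S)=0$, so that $P(S\setminus S^J)\to0$. Form the blocks at $\theta_0$ with the fixed working set $S^J$. Then $N_m(c)=N_m(c1_{S^J})$. Moreover $N_m(a)\to0$ in $L^2$ for $a\in\mathcal A$, because the first part of the proof of Lemma 3.1 holds for any working set. It follows that
$$\limsup_nEN_m(u^Ts)^2\le u^TI_Ju .$$
Letting $J=J_n\to\infty$ slowly enough, we get $\limsup_nEN_m(u^Ts)^2\le\sup_Ju^TI_Ju$ for the working sets $S^{J_n}$. By Lemma 3.1 the left side equals $u^TIu$. $\blacksquare$

One cannot let $J$ grow with $n$ so as to reach the bound for all these sets, and no other method reaches it either. This already fails for normal linear regression. Take $V=Z$, $Y$ real, $f(y,t)=e^{-(y-t)^2/2}$ and $g$ constant. For $S\subset[0,1]^p$ of positive measure, let $P_{\theta,S}$ be the resulting law. For $\theta$ interior to $\Theta$ it satisfies (A1)–(A4), (M) and (B). Call $S$ *elementary* if it is a nonempty finite union of closed dyadic cubes.

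**Lemma 5.1** *Let $S$ be elementary, let $w:S\to[1/2,1]$ be measurable, and let $Q$ have density proportional to $w$ with respect to $P_{\theta,S}$. Fix $n$, $\eta>0$ and an event $F$ with $Q^n(F)>\beta$. Then there is an elementary $S'\subset S$ with*
$$P^n_{\theta,S'}(F)>\beta,\qquad\lambda(S\setminus S')\le\int_S(1-w)\,d\lambda+\eta .$$
*If $w=1$ outside a closed dyadic cube, then $S'$ can be taken to agree with $S$ outside that cube.*

**Theorem 5.3** *Let $\check\theta_n$ be any estimator that does not depend on $S$.*

*(i) If $\check\theta_n$ is efficient at $P_{\theta_0,S}$ for every elementary $S$, then there is a compact $S$, with nonempty interior and null boundary, such that $\sqrt n(\check\theta_n-\theta_0)$ is not tight under $P_{\theta_0,S}$.*

*(ii) For every sequence $\varepsilon_n\downarrow0$ there are an interior point $\theta$ of $\Theta$ and a compact $S$ of positive measure with*
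$$\limsup_nP^n_{\theta,S}(|\check\theta_n-\theta|>\varepsilon_n)\ge1/4 .$$

*Proof of Theorem 5.3.* (i) Let $S^0=[0,1]^p$ and $R_k=[4^{-k},2\cdot4^{-k}]^p$. We construct elementary sets $S^k\subset S^{k-1}$, where $S^k$ differs from $S^{k-1}$ only within $R_k$.

Let $P=P_{\theta_0,S^{k-1}}$, and let $\chi$ be the first coordinate of its efficient influence function. It has the form $u^Ts-a$ with $u\ne0$ and $a\in\mathcal A$. By the proof of Lemma 2.1, it does not vanish almost everywhere on $R_k$. So we can choose a bounded $c\ge0$, supported in $R_k$, with $|P(c\chi)|$ as large as we wish.

Let $Q_n$ have density proportional to $1-c/\sqrt n$ with respect to $P$. By Le Cam's third lemma, the first coordinate of $\sqrt n(\check\theta_n-\theta_0)$ converges under $Q_n^n$ to $\mathcal N(-P(c\chi),P\chi^2)$. For a suitable $c$ and all large $n$, therefore,
$$Q_n^n(\sqrt n\,|\check\theta_n-\theta_0|>k)>2/3 .$$
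Take such an $n=n_k>n_{k-1}$. Lemma 5.1 gives an elementary $S^k$ for which the same inequality holds under $P^{n_k}_{\theta_0,S^k}$.

By taking $n_k$ large and $\eta$ small, we make $\lambda(S^{k-1}\setminus S^k)$ as small as we wish. We can thus arrange that, for every $k$, all later steps together change the law of $n_k$ observations by less than $1/6$ in total variation. For $S=\bigcap_kS^k$ we obtain
$$P^{n_k}_{\theta_0,S}(\sqrt{n_k}\,|\check\theta_{n_k}-\theta_0|>k)>1/2\quad\text{for all }k .$$
This set is compact and contains $[1/2,1]^p$. Its boundary lies in countably many hyperplanes.

(ii) Start from $(\theta^0,S^0)=(\theta_0,[0,1]^p)$. Given $(\theta^{k-1},S^{k-1})$, choose $\theta'$ at a small distance $\zeta>0$ from $\theta^{k-1}$, and choose $n_k>n_{k-1}$ with $4\varepsilon_{n_k}<\zeta$.

Under $P_{\theta^{k-1},S^{k-1}}^{n_k}$, the estimator is at distance at least $\zeta/2$ from one of $\theta^{k-1}$ and $\theta'$ with probability at least $1/2$. In the first case, keep the current pair. In the second case, put $\theta^k=\theta'$ and apply Lemma 5.1 at $\theta'$, with $w$ proportional to $f(y,T_{\theta^{k-1}})/f(y,T_{\theta'})$ and maximum one. Then $w\ge1-C\zeta$ and $Q=P_{\theta^{k-1},S^{k-1}}$. In both cases
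$$P^{n_k}_{\theta^k,S^k}(|\check\theta_{n_k}-\theta^k|>2\varepsilon_{n_k})>1/3 .$$

Choose the successive $\zeta$ and $\eta$ so small that $\theta^k$ converges to an interior point $\theta$, that $|\theta-\theta^k|<\varepsilon_{n_k}$, and that $S=\bigcap_k S^k$ has measure at least $1/2$. We may also require that $P^{n_k}_{\theta,S}$ be within $1/12$ of $P^{n_k}_{\theta^k,S^k}$ in total variation. The claim follows. $\blacksquare$

**Remark.** Part (ii) is an asymptotic form of the obstruction found by Daskalakis et al. (2018) for Gaussian samples. Ritov and Bickel (1990) give models in which a finite information bound coexists with arbitrarily slow rates. Part (i) is different. Over compact sets with null boundary there are estimators that are root-$n$ consistent at every set, and the bound is the infimum of their variances. That infimum is not attained by an efficient estimator.

## 6 Appendix

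For a given $\theta$ we often use the coordinates $(t,v,y)$ with $t=T_\theta(x)$. This change of variables preserves $\lambda$. Let $Q_{\theta,t}$ be the law of $(V,Y)$ given $T_\theta=t$. It has a density with respect to $\rho\otimes\nu$, hence also with respect to the product of its margins.

*Proof of Lemma 2.1.* Consider the points $(t,v,v',y,y')$ for which all four corners $(t,v\text{ or }v',y\text{ or }y')$ lie in $S$. By two applications of the Cauchy–Schwarz inequality, these points form a set of positive measure. The mixed difference over the four corners vanishes almost everywhere for any function $a(y,t)+b(t,v)$. It also vanishes for any limit of such functions in $L^2(P)$.

Write $\ell=\partial_t\log f$. In the coordinates of $\theta_0$, the mixed difference of $u^Ts$ is
$$u^T(z-z')\{\ell(y,t)-\ell(y',t)\}.$$
By (M) it is nonzero almost everywhere when $u\ne0$. So $u^Ts\notin\mathcal A$, which is (A4).

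If $\gamma$ had the form (1.2) at some $\theta\neq\theta_0$, then $\Delta_\theta$ would have the form $a(y,t)+b(t,v)$ in the coordinates of $\theta$. But its mixed difference is
$$\int_{t-\delta^Tz}^{t-\delta^Tz'}\{\ell(y,\tau)-\ell(y',\tau)\}\,d\tau,$$
which is nonzero almost everywhere. This gives (A3). $\blacksquare$

*Proof of Lemma 2.2.* (i) Related decompositions appear in Borwein and Lewis (1992). View $\mathcal E$ as the edge set of a bipartite graph, and measure the vertices by the sum of the two margins. Give an edge the weight $\varphi(v,y)$ when it is traversed from $v$ to $y$, and $-\varphi(v,y)$ in the opposite direction. Since $\varphi$ is balanced, almost every closed walk has weight zero.

By Fubini's theorem, there is a vertex $v_0$ whose neighbours have positive measure and such that, for each length, almost every closed walk from $v_0$ has weight zero. Let $\mathcal C_1$ be the set of its neighbours. For $j\ge2$, let $\mathcal C_j$ be the set of vertices $e$ such that the walks of length $j$ from $v_0$ to $e$ have positive measure in their $j-1$ intermediate vertices. Put $\mathcal C=\bigcup_j\mathcal C_j$.

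Two walks with the same endpoint form a closed walk. Hence, for almost every $e\in\mathcal C$, almost all walks from $v_0$ to $e$ have a common weight $\omega(e)$, whatever their length. The function $\omega$ is measurable by Fubini's theorem.

Now append an edge $(e,e')$ to the walks ending at $e\in\mathcal C_j$. These walks have positive measure. So for almost every such edge, $e'\in\mathcal C_{j+1}$ and the weight of the edge is $\omega(e')-\omega(e)$. Thus $\mathcal C$ has positive measure and the following property: almost every edge meeting $\mathcal C$ has both ends in $\mathcal C$, and $\varphi(v,y)=\omega(y)-\omega(v)$ on almost all such edges.

This property is preserved by differences and by countable disjoint unions, so some set with this property has maximal measure. If its complement had positive measure, we could repeat the construction in the complement and enlarge the set. This proves (i).

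If in addition $\varphi\in L^2(Q)$, truncate $\omega$ at $\pm K$. The truncated differences are dominated by $|\varphi|$ and converge to $\varphi$. Hence $\varphi$ is an $L^2(Q)$ limit of bounded additive functions.

(ii) Write $\xi_i=(V_i,Y_i)$, and let $H_k$ be the normalized conditional expectation in the statement. It is centred, symmetric in $\xi_1,\dots,\xi_k$, and has norm at most $\|c\|$. Write the linear part of its Hoeffding decomposition as $k^{-1/2}\sum_i\varphi_k(\xi_i)$. Then $\|\varphi_k\|\le\|c\|$ and
$$EH_k^2=E\Big\{H_k\,k^{-1/2}\sum_ic(\xi_i)\Big\}=\langle\varphi_k,c\rangle, \tag{6.1}$$
where norms and inner products now refer to $Q$.

Fix $j$ and put $H_{k,j}=\sqrt k\,E[H_k\mid\xi_1,\dots,\xi_j]$. Conditioning retains the fraction $\binom jl/\binom kl$ of the variance of the component of order $l$. For $l\geq2$ this fraction is at most $j(j-1)/\{k(k-1)\}$. Therefore
$$E\Big\{H_{k,j}-\sum_{i\le j}\varphi_k(\xi_i)\Big\}^2\le\frac{j(j-1)}{k-1}\|c\|^2\to0 . \tag{6.2}$$

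Since $H_k$ is $\mathcal G_k$-measurable, $H_{k,j}$ is unchanged by any permutation $\pi$ of $y_1,\dots,y_j$. Let $\Omega_K$ be the set of configurations at which $dQ^j/d\mu^j$ exceeds $1/K$ both before and after applying $\pi$. The map $H\mapsto H-H\circ\pi$ is bounded from $L^2(Q^j)$ to $L^2(\Omega_K,\mu^j)$, and so it is weakly continuous.

By (6.2), every weak limit $\varphi$ of a subsequence of $(\varphi_k)$ satisfies the balance identity on $\Omega_K$. As $K$, $j$ and $\pi$ are arbitrary, $\varphi$ is balanced. By part (i), it is a limit of additive functions, so $\langle\varphi,c\rangle=0$. Weak compactness and (6.1) give $EH_k^2\to0$. $\blacksquare$

*Proof of Lemma 2.3.* Put $\Xi_B=\sum_{i\in B}\{1+M_1(X_i)+M_2(Y_i)\}$. This is $\mathcal F_k$-measurable, and
$$E\sum_B\Xi_B\le Cn,\qquad E\sum_B\Xi_B^2\le Ckn .$$

Given $\mathcal F_k$, the responses in different blocks are arranged independently. An admissible arrangement $\pi$ has probability proportional to $\prod_{i\in B}f(Y_{\pi(i)},T_{\theta_0}(X_i))$. Let $t_B$ be the left end of the cell of $B$. The product $\prod_if(Y_{\pi(i)},t_B)$ does not depend on $\pi$. Dividing by it, we see from (A2) that the probability is proportional to $e^{\Lambda(\pi)}$, where
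$$|\Lambda(\pi)+(\Delta_\theta)_B(\pi)|\le h\,\Xi_B,\qquad|\Lambda(\pi)|\le(|\delta|+h)\,\Xi_B. \tag{6.3}$$

Let $E_\tau$ and $\mathrm{Cov}_\tau$ refer to weights proportional to $e^{\tau\Lambda}$. Thus $\tau=0$ is the uniform law and $\tau=1$ is the true conditional law. Differentiation in $\tau$ gives, for functions $\beta,\beta'$ of $\pi$,
$$\frac d{d\tau}E_\tau\beta=\mathrm{Cov}_\tau(\beta,\Lambda),\qquad\Big|\frac d{d\tau}\mathrm{Cov}_\tau(\beta,\beta')\Big|\le8\|\beta\|_\infty\|\beta'\|_\infty\|\Lambda\|_\infty . \tag{6.4}$$

Put $\zeta_B=E_1b_B-E_0b_B$. Then $\sqrt n\,U=N_k(b)+n^{-1/2}\sum_B\zeta_B$. By (6.3) and (6.4),
$$|\zeta_B|\le k\|b\|_\infty(|\delta|+h)\Xi_B, \tag{6.5}$$
$$\zeta_B=-\mathrm{Cov}_1\{b_B,(\Delta_\theta)_B\}+O\big(k\|b\|_\infty(|\delta|^2+h)\Xi_B^2\big).$$
Summing over the blocks and taking expectations proves (i).

Next let $\Phi_B$ be a fixed function of the observations in the block, bounded by $A$. Given the cell memberships, the $\Phi_B$ are independent. The conditional mean of $\sum_B\Phi_B$ depends only on the cell counts, and it changes by at most $4A$ when one observation changes its cell. The inequalities of Hoeffding and McDiarmid give
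$$\Big(E\Big|\sum_B\Phi_B-E\sum_B\Phi_B\Big|^j\Big)^{1/j}\le C_jA\sqrt n. \tag{6.6}$$
Taking $\Phi_B=b_B(\mathrm{id})-\bar b_B$ proves (ii).

For (iii), apply (6.6) to $\zeta_B1\{\Xi_B\le n^{1/4}\}$, which by (6.5) is bounded by $Ck\|b\|_\infty n^{-1/4}$. The remaining terms satisfy
$$n^{-1/2}E\sum_B|\zeta_B|1\{\Xi_B>n^{1/4}\}\le Ck\|b\|_\infty n^{-5/4}E\sum_B\Xi_B^2\le Ck^2\|b\|_\infty n^{-1/4}.\qquad\blacksquare$$

*Proof of Lemma 2.4.* Let $b$ be a bounded Borel function with values in a Euclidean space. Let $\Phi_B$ be a continuous function of the array $\big((1_{S_n},b)(X_i,Y_j)\big)_{i,j\in B}$, whose first components take values in $\{0,1\}$. We first show that
$$\frac kn\,E\sum_{|B|=k}\Phi_B\to E^*\Phi_B . \tag{6.7}$$

The laws of $T_{\theta_n}$ are tight and $1/h=o(n)$. So the expected number of observations in incomplete blocks is $o(n)$. Up to $o(1)$, the left side of (6.7) is therefore the mean of $\Phi_B$ for one block drawn as follows: choose a cell according to its probability, and draw $k$ independent observations from it. The indices $t_1,\dots,t_k$ in this block all have the law of $T_{\theta_n}$, and they differ by at most $h$.

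Let $\phi_n(t)$ consist of the density of $Q_{\theta_n,t}$ and the section at $t$ of $(1_{S_n},b)$, in the coordinates of $\theta_n$. We regard $\phi_n(t)$ as an element of a product of copies of $L^1(\rho\otimes\nu)$. Define $\phi(t)$ in the same way from $\theta$ and $S$.

Translation in $t$ is continuous in $L^1$. Also, the mass of $S\setminus S_n$ tends to zero under every finite measure dominated by $\lambda$, because $\gamma>0$ on $S$. Hence the law of $T_{\theta_n}$ converges in total variation to that of $T_\theta$, and $\phi_n\to\phi$ in measure under the latter law.

By Lusin's theorem, $\phi$ is uniformly continuous on compact sets of probability arbitrarily close to one. It follows that
$$(\phi_n(t_1),\dots,\phi_n(t_k))\xrightarrow{\ \mathcal L\ }(\phi(T_\theta),\dots,\phi(T_\theta)).$$

The conditional mean of $\Phi_B$ given $t_1,\dots,t_k$ is a bounded continuous function of the vector on the left. Indeed, it is the integral of $\Phi_B$ against the product of the $k$ densities with respect to $(\rho\otimes\nu)^k$, and under that measure each pair $(v_i,y_j)$ has law $\rho\otimes\nu$. This proves (6.7), and (i) is a special case.

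For (ii), first let $b$ and $c$ be bounded. We have
$$E\{N_k(b)N_k(c)\}=n^{-1}E\sum_B\mathrm{Cov}_1(b_B,c_B).$$
By (6.3) and (6.4), replacing $\mathrm{Cov}_1$ by $\mathrm{Cov}_0$ changes this by $O(|\theta_n-\theta_0|+h)$. Then (6.7) gives the limit $\Gamma_k(b,c)$.

In an ideal block at $\theta_0$, the true conditional law of the arrangement is uniform. So
$$\Gamma_k(c,c)=k^{-1}E^*\mathrm{Var}\Big\{\sum_ic(O_i)\,\Big|\,t,\mathcal G_k\Big\}\le\|c\|^2 .$$
This bound, together with the contraction property of $N_k$, extends the convergence to all $b,c\in L^2(P)$.

The same formula shows that $\Gamma_k$ vanishes on $\mathcal A$, so $\Gamma_k(c,c)=\Gamma_k(\Pi c,\Pi c)$. For almost every $t$, the section of $\Pi c$ satisfies the hypothesis of Lemma 2.2(ii) under $Q_{\theta_0,t}$. That lemma and dominated convergence in $t$ give $\Gamma_k(c,c)\to\|\Pi c\|^2$. $\blacksquare$

*Proof of Lemma 2.5.* Suppose that the claim fails. Along a subsequence there are then $\theta_n=\theta_0+\delta_n\to\theta$ with $|\delta_n|\ge n^{-1/2}$ and $\delta_n/|\delta_n|\to u$, such that
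$$EU_k(\theta_n;1_{A_j})=o(|\delta_n|)\quad\text{for all }j,k .$$

Suppose first that $\theta=\theta_0$. By (2.2), Lemma 2.3(i) and Lemma 2.4(ii), we get $\Gamma_k(1_{A_j},u^Ts)=0$. The functions $1_{A_j}$ span a dense subspace of $L^2(P)$, so $\Gamma_k(u^Ts,u^Ts)=0$ for all $k$. Letting $k\to\infty$ gives $u^TIu=0$, which contradicts (A4).

Suppose now that $\theta\ne\theta_0$. By Lemma 2.4(i), $E^*b_B(\mathrm{id})=E^*\bar b_B$ for $b=1_{A_j}$. As functions of $b$, the two sides are integrals with respect to finite measures, the first of which is $kP$. These measures agree on the boxes and hence coincide. The identity therefore holds for $b=\Delta_\theta$.

In an ideal block at $\theta$, the true conditional weights are proportional to $e^\Lambda$ with $\Lambda=-(\Delta_\theta)_B$. By (6.4),
$$0=E^*(E_1\Lambda-E_0\Lambda)=E^*\int_0^1\mathrm{Var}_\tau(\Lambda)\,d\tau .$$
Thus $(\Delta_\theta)_B$ is almost surely constant over the admissible permutations, for every $k$. For almost every $t$, the section of $\Delta_\theta$ is then balanced under $Q_{\theta,t}$. By Lemma 2.2(i), it equals $a_t(y)+b_t(v)$.

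The triples $(t,a,b)\in\mathbb R\times L^0(\nu)\times L^0(\rho)$ for which this equality holds $Q_{\theta,t}$-almost surely form a Borel set. By the Jankov–von Neumann theorem, a Borel subset of a product of Polish spaces has a universally measurable section over its projection (Kechris, 1995, Theorem 18.1). So $a_t(y)$ and $b_t(v)$ have jointly measurable versions. With $t=T_\theta(x)$ we obtain, almost everywhere,
$$\gamma(x,y)=\{f(y,t)e^{-a_t(y)}\}\,\{g(x)e^{-b_t(v)}\}\,1_S(x,y).$$
This contradicts (A3). $\blacksquare$

*Proof of Lemma 3.1.* First let $c\in\mathcal A$. By the contraction property we may take $c=a(Y,T)+b(X)$ with $a$ bounded and continuous. Let $t_n(x)$ be the left end of the cell of $T_{\theta_n}(x)$. The sum of $a(Y_i,t_n(X_i))+b(X_i)$ over the sample is $\mathcal F_m$-measurable. Hence
$$EN_m(c)^2\le\|a(Y,T)-a(Y,t_n(X))\|^2\to0 .$$

Now let $c\perp\mathcal A$, and fix a power of two $k$. For large $n$ the blocks of size $k$ refine those of size $m$, so $\mathcal F_m\subset\mathcal F_k$. By Lemma 2.4(ii),
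$$E\{G_nc-N_m(c)\}^2\le E\{E[G_nc\mid\mathcal F_k]\}^2=\|c\|^2-EN_k(c)^2\to\|c\|^2-\Gamma_k(c,c).$$
The last expression tends to zero as $k\to\infty$. Linearity completes the proof. $\blacksquare$

*Proof of Lemma 3.2.* Fix $l$ and form the blocks at $\vartheta_n=\theta_n+\varepsilon e_l$. By (2.2) and Lemma 3.1, $N_m(\Delta_{\vartheta_n})/\varepsilon-G_n\psi_l\to0$ in $L^2$. Since
$$E\{N_m(b)N_m(\Delta_{\vartheta_n})\}=E\{G_nb\;N_m(\Delta_{\vartheta_n})\},$$
the Riesz representation theorem gives functions $r_n$ with $\|r_n\|\to0$ such that
$$E\{N_m(b)N_m(\Delta_{\vartheta_n})\}/\varepsilon=\langle b,\psi_l+r_n\rangle\quad\text{for all }b\in L^2(P).$$

By Lemma 2.3(i) and (ii),
$$-U_m(\vartheta_n;1_A)/\varepsilon=\langle1_A,\psi_l+r_n\rangle+\eta_A,\qquad E|\eta_A|\le Cm^2n^{-1/4}.$$
In particular $L_n^2\max_A|\eta_A|\to0$ in probability. This yields $\|\hat\psi_l\|_\infty=O_P(L_n^2)$. It also shows that, up to a uniform $o_P(1)$,
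$$\hat\psi_l=w_n\,E[\psi_l+r_n\mid\mathcal P_n],\qquad w_n=\frac{P(A)}{P_n(A)+L_n^{-2}}\quad\text{on }A .$$

With probability tending to one, $\max_A|P_n(A)-P(A)|\le L_n^{-2}$. On that event $0\le w_n\le1$ and $P(1-w_n)\le2/L_n\to0$. Finally, $E[\psi_l+r_n\mid\mathcal P_n]\to\psi_l$ in $L^2(P)$ by martingale convergence. Hence $\|\hat\psi_l-\psi_l\|\to0$ in probability. $\blacksquare$

*Proof of Lemma 5.1.* Divide $S$ into dyadic cubes of side $2^{-j}$. Keep each cube independently, with probability equal to the average of $w$ over it, and let $S'$ be the union of the closed cubes that are kept. Write $f_\theta=f(y,T_\theta(x))$ and fix $\epsilon>0$. By Chebyshev's inequality, the event $G_j$ on which
$$\lambda(S\setminus S')\le\int_S(1-w)+\eta,\qquad 0<\int_{S'}f_\theta\le(1+\epsilon)\int_Swf_\theta$$
has probability tending to one as $j\to\infty$.

For almost every $(o_1,\dots,o_n)\in S^n$, the points eventually lie in distinct cubes. By Lebesgue differentiation, the probability that all of them are kept tends to $\prod_iw(o_i)$. Fatou's lemma gives
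$$\liminf_jE\{1_{G_j}P^n_{\theta,S'}(F)\}\ge(1+\epsilon)^{-n}Q^n(F).$$
For small $\epsilon$ the right side exceeds $\beta$, so some realization in $G_j$ has the required properties. Cubes on which $w=1$ are always kept, which gives the last assertion. $\blacksquare$
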